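# Concentration without an envelope, and the exact cost of heavy tails in uniform mean estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent and identically distributed observations and a countable class of functions. Let $\sigma^2$ be the largest variance in the class and $E_n$ the expected uniform error of the empirical means. We prove a sub-Gaussian deviation inequality for a smoothly truncated empirical process. It is centered exactly at the expected supremum of the untruncated process, and it contains no envelope term. It follows that, when $t\to\infty$, $t=o(n)$ and $E_n=o(\sigma)$, all the means can be estimated with probability $1-e^{-t}$ within $E_n+(2+o(1))\sigma\sqrt{t/n}$ if $\sigma$ is known, and within $E_n+(2\sqrt2+o(1))\sigma\sqrt{t/n}$ if it is not. We then show that, in the worst case over finite classes, no estimator improves on either bound. In particular, the Gaussian bound $E_n+\sigma\sqrt{2t/n}$ cannot be attained in general.

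## 1 Introduction

Throughout, $X_1,\dots,X_n$ are independent with common law $P$ on a measurable space $\mathcal X$, and $P_n$ is their empirical measure. Given a countable class $\mathcal F$ of square integrable functions, write $\sigma_f^2$ for the variance of $f(X_1)$ and set
$$\sigma^2:=\sup_{f\in\mathcal F}\sigma_f^2,\qquad E_n:=\mathbb E\sup_{f\in\mathcal F}|P_nf-Pf|. \tag{1.1}$$
The first quantity is the wimpy variance of [3]. If $P_n-P$ is a Gaussian process, then with probability at least $1-e^{-t}$,
$$\sup_{f\in\mathcal F}|P_nf-Pf|\le E_n+\sigma\sqrt{2t/n}. \tag{1.2}$$
Here $E_n$ has coefficient one, and the price of confidence does not depend on the size of the class. This paper determines what is left of (1.2) when only $\sigma$ and $E_n$ are controlled.

For bounded classes, Bousquet's inequality [4] keeps the exact centering, with correction terms that involve the uniform bound. For unbounded classes, the classical results multiply the expectation by $1+\eta$ (see Adamczak [1]). Marchina recovered the exact centering.

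**Theorem 1.1** ([13], Theorem 3.3 of the 2017 version). *Suppose that the functions of $\mathcal F$ are centered, with an envelope $\Phi$ such that $P(\Phi>x)\le(\Lambda/x)^\ell$ for all $x>0$, where $\ell>2$. Let $Z:=\sup_f nP_nf$. For $t>0$, with probability at least $1-e^{-t}$,*
$$Z\le\mathbb E[Z]+\sqrt{2t}\,\big(\sigma\sqrt n+\sqrt{V_n}\big)+C_\ell\,\Lambda\, n^{1/\ell}e^{t/\ell}.$$
*The constant $C_\ell$ is explicit, and $V_n$ is computed from the law of $\Phi$ and the expected suprema at sample sizes $1,\dots,n$.*

As long as one works with $Z$, terms of this kind are unavoidable. Let $P$ spread a small mass uniformly over a very large finite set, and take the centered indicators of its subsets of size at most $n$. Then $\sigma$ is almost zero, while $Z$ fluctuates like a binomial variable. The question is therefore whether (1.2) can be restored by modifying the empirical means.

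Up to constant factors it can, by work of Lugosi and Mendelson [11], Minsker [15], Depersin and Lecué [7], and Oliveira and Resende [17]. The following statement is representative.

**Theorem 1.2** (a case of [17], Theorem 3.1). *There is an absolute constant $C$ such that, for $1\le t\le n/C$, suitably trimmed means $T_f$ satisfy, with probability at least $1-e^{-t}$,*
$$\sup_{f\in\mathcal F}|T_f-Pf|\le C\big(E_n+\sigma\sqrt{t/n}\big).$$

The exact centering is lost here: the bound exceeds $E_n$ by an amount that grows with the class. Sharp results are known in special geometries.

- For one function, Catoni [5] reaches $\sigma\sqrt{2t/n}$ asymptotically. Lee and Valiant [9] do so without knowing $\sigma$.
- For linear forms on a Euclidean space, Catoni and Giulini [6] obtain a bound of the shape (1.2) in terms of noncentered second moments. Lee and Valiant [10] obtain the leading constant one in very high effective dimension.

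In another direction, Bartl and Mendelson [2] replace $E_n$ by a multiple of the Gaussian width. They assume a norm equivalence and approximate knowledge of the $\mathbb L^2$ metric.

We show that exact centering is possible for every countable class, and we find its price. In the regime $t\to\infty$, $t=o(n)$, $E_n=o(\sigma)$, the uniform error at confidence $1-e^{-t}$ is as follows.

| Setting | Uniform error |
|---|---|
| Gaussian data | $E_n+\sqrt2\,\sigma\sqrt{t/n}$ |
| Finite variance, $\sigma$ known | $E_n+(2+o(1))\,\sigma\sqrt{t/n}$ |
| Finite variance, $\sigma$ unknown | $E_n+(2\sqrt2+o(1))\,\sigma\sqrt{t/n}$ |

The last two lines are achieved by explicit one-dimensional estimators, applied to each $f$ separately (Theorems 3.4 and 3.5). In the worst case over classes, neither line can be improved, even by an estimator designed for the class (Theorem 4.1). Thus both heavy tails and ignorance of $\sigma$ have a cost that does not exist for a single function.

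The upper bounds rest on a concentration inequality with no envelope term (Theorem 3.1). Its closest predecessors are the inequalities of Panchenko [18] and Samson [19], which dispense with boundedness by subtracting a random quadratic correction. A two-sided estimator needs more, since it must also raise the large negative summands. We show that this can be done without multiplying the expected supremum by a constant.

Our induction on $n$ follows the pattern of Maurey's property $(\tau)$ [14]. The use of the maximizer with one observation removed is taken from [13]. The lower bound uses Le Cam's comparison of two mixtures, nearly identical Poisson mixtures as in Wu and Yang [20], and Joffe's polynomial construction [8].

Section 2 fixes the notation. The concentration inequalities and the estimators are in Section 3, and the lower bounds in Section 4.

## 2 Definitions and notations

We write $y_+:=\max(y,0)$ and $y_-:=\max(-y,0)$.

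**Definition 2.1.** *For $c,d\ge0$, let $\psi_c(y):=y/(1+c|y|)$ and $\psi_{c,d}(y):=\psi_c(y_+)-\psi_d(y_-)$.*

These functions are increasing and $1$-Lipschitz. For $\alpha>0$,
$$\psi_{c,d}\circ\psi_{c',d'}=\psi_{c+c',d+d'},\qquad \psi_{c,d}(\alpha y)=\alpha\,\psi_{\alpha c,\alpha d}(y),\qquad \partial_c\psi_{c,0}=-(\psi_{c,0})_+^2. \tag{2.1}$$

**Notation 2.2.** The letter $\mathcal G$ denotes a countable family of integrable functions $g$, not necessarily centered, each with a real shift $a_g$. Repetitions are allowed. The number $s>0$ satisfies
$$nP(g_-^2)\le s^2\quad\text{for all }g\in\mathcal G. \tag{2.2}$$
We set
$$Z(c,d):=\sup_{g\in\mathcal G}\Big\{a_g+\sum_{k=1}^n\psi_{c,d}(g(X_k))\Big\},\qquad Z:=Z(0,0).$$

The next substitute for the sum $\sum_k g(X_k)$ lets the data choose the two truncation levels.

**Definition 2.3.** *For $\rho>0$ and a nonnegative function $h$, let*
$$L_\rho(h):=\sup_{c>0}\Big\{\sum_{k=1}^n\psi_c(h(X_k))-\frac{\rho^2}{c}\Big\}.$$
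*For a real function $g$, let $S_\rho(g):=L_\rho(g_+)-L_\rho(g_-)$.*

As a function of $(g(X_k))_{k\le n}$, $S_\rho(g)$ is continuous, nondecreasing, odd and positively homogeneous. If $n>\rho^2$ and all the $g(X_k)$ are positive, then $S_\rho(g)>0$, because $c\sum_k\psi_c(g(X_k))\to n$ as $c\to\infty$. Hence, for $n>\rho^2$, the function $\theta\mapsto S_\rho(f-\theta)$ has a smallest zero.

## 3 Statement of results

Both inequalities below use Notation 2.2.

**Theorem 3.1.** *Suppose that $\mathbb E[Z]<\infty$. For all $c>0$ and $d\ge0$,*
$$\log\mathbb E\exp\big(2c\,(Z(c,d)-\mathbb E[Z])\big)\le 2c(c+d)s^2. \tag{a}$$
*Hence, for $t>0$, with probability at least $1-e^{-t}$,*
$$Z(c,d)\le\mathbb E[Z]+(c+d)s^2+\frac t{2c}. \tag{b}$$
*In particular, for $c=\sqrt t/(2s)$,*
$$\mathbb P\big(Z(c,c)>\mathbb E[Z]+2s\sqrt t\big)\le e^{-t}. \tag{c}$$

**Remark 3.2.** For a centered class one may take $s=\sigma\sqrt n$. Then (c) has the same centering as Theorem 1.1, and neither of its envelope terms. If each $f(X_1)$ is symmetric, one may take $s^2=n\sigma^2/2$, and the deviation in (c) is the Gaussian one, $\sigma\sqrt{2nt}$.

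In the second inequality the statistic does not depend on $s$, and the center may be a median.

**Theorem 3.3.** *Take all shifts equal to zero. Let $m$ be a real number such that $\mathbb E[Z]\le m$ or $\mathbb P(Z\le m)\ge1/2$. Let $t>0$ and $\rho:=7+\sqrt{t/2}$. With probability at least $1-e^{-t}$,*
$$S_\rho(g)<m+s\big(2\sqrt{2t}+40\big)\quad\text{for all }g\in\mathcal G.$$

### 3.1 Uniform estimation of the means

**Theorem 3.4.** *Let $\bar\sigma\ge\sigma$ be positive, let $t>0$, and suppose that $R:=E_n+2\bar\sigma\sqrt{t/n}\le\bar\sigma/2$. Put $c:=\sqrt{t/n}/(2\bar\sigma)$, and let $\hat\theta_f$ be the solution of $\sum_k\psi_c(f(X_k)-\theta)=0$. With probability at least $1-e^{-t}$,*
$$\sup_{f\in\mathcal F}|\hat\theta_f-Pf|\le E_n+2\bar\sigma\sqrt{\frac tn}\,\Big(1+\frac{2R^2}{\bar\sigma^2}\Big).$$

*Proof.* Put $x:=\sqrt{t/n}\le1/4$. The right-hand side equals $r:=R+4xR^2/\bar\sigma$, and $r\le2R$. Consider the functions $\pm(f-Pf)-r$, with zero shifts. For this family $\mathbb E[Z]=n(E_n-r)$, and (2.2) holds with $s^2=n(\bar\sigma^2+r^2)$. By Theorem 3.1 (b), with probability at least $1-e^{-t}$,
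$$Z(c,c)/n\le R-r+xr^2/\bar\sigma\le0.$$
On this event, for every $f$, the strictly decreasing function $\theta\mapsto\sum_k\psi_c(f(X_k)-\theta)$ is nonnegative at $Pf-r$ and nonpositive at $Pf+r$. $\square$

**Theorem 3.5.** *Let $t>0$ and suppose that $\gamma:=(2\sqrt{2t}+40)/\sqrt n<1$. Put $\rho:=7+\sqrt{t/2}$, and let $\tilde\theta_f$ be the smallest zero of $\theta\mapsto S_\rho(f-\theta)$.*

(i) *With probability at least $1-e^{-t}$,*
$$\sup_{f\in\mathcal F}|\tilde\theta_f-Pf|\le\frac{E_n+\gamma\sigma}{1-\gamma}=E_n+\gamma\,\frac{\sigma+E_n}{1-\gamma}.$$

(ii) *Let $(b_f)$ be any nonnegative numbers such that $\mathbb P(|P_nf-Pf|\le b_f\text{ for all }f)\ge1/2$. With probability at least $1-e^{-t}$,*
$$|\tilde\theta_f-Pf|\le\frac{b_f+\gamma\sigma_f}{1-\gamma}\quad\text{for all }f\in\mathcal F.$$

*Proof.* Since $\gamma<1$, we have $n>\rho^2$, so $\tilde\theta_f$ is well defined. Functions with $\sigma_f=0$ are almost surely estimated exactly, and we discard them.

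For (ii), let $r_f$ be the stated bound, so that $r_f-b_f=\gamma(\sigma_f+r_f)$. The functions
$$g=\frac{\pm(f-Pf)-r_f}{\sqrt n\,(\sigma_f+r_f)}$$
satisfy (2.2) with $s=1$, and $\mathbb P(Z\le-\gamma\sqrt n)\ge1/2$. By Theorem 3.3, with probability at least $1-e^{-t}$, all the $S_\rho(g)$ are negative. This means that
$$S_\rho(f-Pf-r_f)<0<S_\rho(f-Pf+r_f)\quad\text{for all }f,$$
which proves (ii).

For (i), we may suppose $E_n$ and $\sigma$ finite. Replace $b_f$ by $E_n$ and $\sigma_f$ by $\sigma$. Then $\mathbb E[Z]\le-\gamma\sqrt n$, and the same argument applies. $\square$

**Remark 3.6.** The estimator $\tilde\theta_f$ uses only $t$ and the values $f(X_k)$. By (ii), every band that the empirical means respect with probability $1/2$ becomes, after the stated enlargement, a band of probability $1-e^{-t}$. This holds even if $E_n=\infty$. For linear forms on $\mathbb R^d$, bounds that depend on the direction through $\sigma_f$ were obtained in [12], up to constants and under a norm equivalence.

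**Remark 3.7.** The estimates need not be linear in $f$. This does not matter for the supremum norm on $\mathbb R^d$. For another norm, one obtains a vector by projecting the family of estimates, which may double the error.

### 3.2 Proofs of the main results

*Proof of Theorem 3.1.* Assertions (b) and (c) follow from (a) and Markov's inequality. By monotone convergence, it suffices to prove (a) for finite $\mathcal G$. Write $\psi:=\psi_{c,d}$ and $\beta:=2c(c+d)$. For all real $y$,
$$e^{2c\psi(y)}\le1+2cy+\beta y_-^2. \tag{3.1}$$
For $y\ge0$, this is the inequality $\log(1+x)\ge2x/(2+x)$ at $x=2cy$. For $y\le0$, combine $e^x\le1+x+x^2/2$ for $x\le0$ with $\psi(y)\le y+dy^2$ and $\psi(y)^2\le y^2$.

*One observation.* Let $(\alpha_g)$ be arbitrary real numbers, with maximum $\alpha$ attained at $g_0$. For $X$ of law $P$, put
$$D:=\max_g\{\alpha_g+g(X)\}-\alpha.$$
Since $\psi$ is increasing and $1$-Lipschitz,
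$$\alpha_g+\psi(g(X))\le\alpha+\psi\big(g(X)-(\alpha-\alpha_g)\big)\le\alpha+\psi(D).$$
Moreover $D\ge g_0(X)$, so that $\mathbb E[D_-^2]\le s^2/n$. From (3.1) and $1+x\le e^x$ we get
$$\mathbb E\exp\Big(2c\max_g\{\alpha_g+\psi(g(X))\}\Big)\le\exp\Big(2c\,\mathbb E\max_g\{\alpha_g+g(X)\}+\frac{\beta s^2}n\Big). \tag{3.2}$$

*Induction.* For $0\le k\le n$, define
$$H_k:=\max_g\Big\{a_g+\sum_{i\le k}\psi(g(X_i))+\sum_{i>k}g(X_i)\Big\},\qquad \ell_k:=\mathbb E\log\mathbb E\big[e^{2cH_k}\mid X_{k+1},\dots,X_n\big].$$
These quantities are finite, because $\mathcal G$ is finite and $\psi\le1/c$. Let $\mathbb E^{k}$ denote integration in $X_k$, and $\mathbb E^{<k}$ integration in $X_1,\dots,X_{k-1}$. Apply (3.2) to $X_k$ with the other variables fixed, and then use the convexity of $V\mapsto\log\mathbb E^{<k}e^V$. This gives
$$\log\mathbb E^{<k}\mathbb E^ke^{2cH_k}\le\log\mathbb E^{<k}e^{2c\,\mathbb E^kH_{k-1}}+\frac{\beta s^2}n\le\mathbb E^k\log\mathbb E^{<k}e^{2cH_{k-1}}+\frac{\beta s^2}n.$$
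Hence $\ell_k\le\ell_{k-1}+\beta s^2/n$. Since $\ell_0=2c\,\mathbb E[Z]$ and $\ell_n=\log\mathbb Ee^{2cZ(c,d)}$, this proves (a). $\square$

Theorem 3.3 requires a bound that holds at all scales $c$ at once. The following lemma lets us pass between means and medians, at the cost of a slight truncation of the positive parts.

**Lemma 3.8.** (i) *If $\mathbb P(Z\le0)\ge1/2$, then $\mathbb E[Z(c,0)]\le s+1/c$ for every $c>0$.*

(ii) *If $\mathbb E[Z]\le0$ and $s=1$, then with probability at least $1/2$, $Z(c,0)\le9+9/c$ for all $c>0$.*

*Proof.* By monotone convergence, we may take $\mathcal G$ finite. Put $G(c):=Z(c,0)$ and $M(c):=\mathbb E[G(c)]$. Both are nonincreasing and locally Lipschitz on $]0,\infty[$. We first show that, wherever $M$ is differentiable,
$$\operatorname{Var}G(c)\le s^2-M'(c). \tag{3.3}$$

Fix such a $c$ and write $h_g:=\psi_{c,0}\circ g$. Let $\tau$ be the first index attaining the maximum $G(c)$. Let $G^{(k)}$ and $\tau_k$ be the maximum and the first maximizer when the $k$th summand is removed. As in [13],
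$$h_{\tau_k}(X_k)\le G(c)-G^{(k)}\le h_\tau(X_k).$$
Since $\tau_k$ is independent of $X_k$, the Efron–Stein inequality [3, Theorem 3.1] gives
$$\operatorname{Var}G(c)\le\sum_k\mathbb E\big[(G(c)-G^{(k)})^2\big]\le s^2+\mathbb E\sum_k\big(h_\tau(X_k)\big)_+^2.$$
The function $c'\mapsto\mathbb E[a_\tau+\sum_k\psi_{c',0}(\tau(X_k))]$ lies below $M$ and touches it at $c$. The two derivatives at $c$ therefore agree. By (2.1), the last expectation in the display equals $-M'(c)$, which proves (3.3).

(i) Suppose that $M(c_0)>s$. For $c\le c_0$ we have $M(c)>s$ and $\mathbb P(G(c)\le0)\ge1/2$. Cantelli's inequality then gives $M(c)^2\le\operatorname{Var}G(c)$. By (3.3), the positive function $y:=M-s$ satisfies $y'\le s^2-M^2\le-y^2$ almost everywhere on $]0,c_0]$. Thus $(1/y)'\ge1$, and $y(c_0)\le1/c_0$.

(ii) Put $z(c):=-cM(c)\ge0$, so that $z'\ge-cM'$. By Chebyshev's inequality and (3.3),
$$\int_0^1\mathbb P(cG(c)>3)\,\frac{dc}c\le\int_0^1\frac{c+z'(c)}{(3+z(c))^2}\,dc\le\frac1{18}+\frac13<\frac12.$$
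If $c_0G(c_0)>9$ for some $c_0\le1$, then $cG(c)>3$ on $[c_0/3,c_0]$. This interval has measure $\log3>1$ for $dc/c$. So, with probability at least $1/2$, $G(c)\le9/c$ for all $c\le1$. On the same event, $G(c)\le G(1)\le9$ for $c\ge1$. $\square$

*Proof of Theorem 3.3.* By homogeneity, suppose that $s=1$. Give every $g$ the shift $a:=-m-9$. With these shifts, under either hypothesis,
$$\mathbb P\big(Z(c,0)\le9/c\text{ for all }c>0\big)\ge1/2. \tag{3.4}$$
For the mean this is Lemma 3.8 (ii). For the median it follows from $Z(c,0)\le Z$. Set
$$(u,v,w):=\frac{(3,\;1,\;\rho-11/2)}{\rho-3/2},\qquad t':=2(\rho-11/2)^2.$$
Then $u+v+w=1$ and $9/u+1/v+t'/(2w)=(\rho-3/2)^2$.

Fix an integer $j$ with $1\le j\le\lceil\rho\rceil$. Consider the functions $\psi_{u,0}(cg)$ with shifts $ca-9/u$, indexed by $g\in\mathcal G$ and rational $c\in\,]0,j]$. They satisfy (2.2) with $s=j$. By (2.1) and (3.4), their supremum is nonpositive with probability at least $1/2$. Lemma 3.8 (i), applied at the point $v$, yields
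$$\mathbb E\sup_{g,c}\Big\{ca+\sum_k\psi_{u+v,0}(cg(X_k))\Big\}\le\frac9u+\frac1v+j.$$
Now apply Theorem 3.1 (b), with parameters $(w,\rho/j)$, to the functions $\psi_{u+v,0}(cg)$ with shifts $ca$. With probability at least $1-e^{-t'}$, for all $g$ and, by continuity, all $c\in\,]0,j]$,
$$ca+\sum_k\psi_{1,\rho/j}(cg(X_k))\le(\rho-3/2)^2+j+j^2+\rho j. \tag{3.5}$$
With $x:=\sqrt{t/2}$, we have $t'=t+6x+9/2$ and $\lceil\rho\rceil\le8+x$. So (3.5) holds for all these $j$ with probability at least $1-e^{-t}$. We work on this event.

Let $0<c\le\rho$ and $j:=\lceil c\rceil\le c+1$. By Definition 2.3,
$$\sum_k\psi_{\rho c/j}(g_-(X_k))\le L_\rho(g_-)+\rho j/c.$$
Divide (3.5) by $c$ and use (2.1). Since $(\rho-3/2)^2+2\rho+2\le\rho^2-2$ for $\rho\ge7$, we obtain
$$\sum_k\psi_c(g_+(X_k))-L_\rho(g_-)\le m+12+2\rho+c+\frac{\rho^2-2}c. \tag{3.6}$$
After subtracting $\rho^2/c$, the right-hand side is at most $m+12+3\rho$.

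For $c>\rho$, we have $\psi_c\le\psi_\rho$ on $[0,\infty[$. Then (3.6) at the point $\rho$ bounds the left-hand side by $m+12+4\rho-2/\rho$.

Taking the supremum over $c$ gives $S_\rho(g)<m+12+4\rho=m+40+2\sqrt{2t}$. $\square$

## 4 Optimality of the constants

In this section, an estimator is any family $(\theta_f)_{f\in\mathcal F}$ of functions of the sample. It may depend on $\mathcal F$ and on all the fixed parameters of the statement. Let $\mathcal N$ be a standard Gaussian variable, and define $z_t$ by $\mathbb P(\mathcal N>z_t)=e^{-t}$. Thus $z_t\sim\sqrt{2t}$ as $t\to\infty$.

**Theorem 4.1.** *Let $t>\log 2$.*

(i) *Let $0\le\lambda<\sqrt2\,z_t-2$. For every large enough $m$, and then every large enough $n$, there is a finite class $\mathcal F$ on a finite set with the following property. For every estimator, some law $P$ with $\sigma\le1$ and $E_n\le m/\sqrt n$ satisfies*
$$\mathbb P\Big(\max_{f}|\theta_f-Pf|>\frac{m+\lambda}{\sqrt n}\Big)>e^{-t}.$$

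(ii) *Let $0\le\lambda<2z_t-2$. There are a constant $C=C(t,\lambda)$ and, for every large enough $n$, a finite class $\mathcal F$ on a finite set with the following property. For every estimator, some law $P$ with $E_n\le C\sigma/\sqrt n$ satisfies*
$$\mathbb P\Big(\max_{f}|\theta_f-Pf|>E_n+\frac{\lambda\sigma}{\sqrt n}\Big)>e^{-t}.$$

**Remark 4.2.** For large $n$, these examples lie in the regime $t=o(n)$, $E_n=o(\sigma)$. Since $m$ is arbitrarily large, the coefficient of $E_n$ cannot be smaller than one, whatever constant multiplies $\sigma\sqrt{t/n}$. With coefficient one, the constant $2$ of Theorem 3.4 and the constant $2\sqrt2$ of Theorem 3.5 (i) cannot be lowered.

The construction uses two groups of observations. Under a first law, the relevant function is negative on a set that carries the second group. It is positive on the first group only because the class can interpolate any small set. Under a second law, the roles are exchanged. Each law pays in variance for one group, although both counts fluctuate.

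The difficulty is that the class also interpolates the other group. This increases $E_n$ through deviations of the opposite sign. We compensate with a component of negligible variance that favors one sign under each law, in a way the sample does not reveal. That component is built from Poisson variables whose means lie on two shifted lattices.

Put $a:=5/12$ and $b:=1/12$. For $N$ Poisson with mean $\mu$, let
$$U(\mu):=\mathbb E(a+N-\mu)_+,\qquad D(\mu):=\mathbb E(b+\mu-N)_+.$$
In the next proposition and its proof, $c$ and $C$ are positive absolute constants.

**Proposition 4.3.** *For every large $K$, there are random variables $(\mu,N,\mu',N')$ such that $N$ given $\mu$ is Poisson with mean $\mu$, $N'$ given $\mu'$ is Poisson with mean $\mu'$, and the following hold.*

(i) $\mathbb P(N\ne N')\le CK^{-7}$ *and* $\mathbb E[\mu+\mu']\le CK^2$.

(ii) $\mathbb E[U(\mu)-U(\mu')]$ *and* $\mathbb E[D(\mu')-D(\mu)]$ *are both at least* $c(\log K)/K$.

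(iii) *With $\xi:=a+N-\mu$ and $\zeta:=b+\mu'-N'$,*
$$\mathbb E\Big(\xi_++\zeta_+-\big(\tfrac12+\mu'-\mu\big)_+\Big)_+\le C/K.$$

*Proof.* For $x>0$ and $k\in\mathbb N=\{0,1,\dots\}$, set
$$w(x):=\Big(\frac x{x+K}\Big)^6\Big(\frac{K^2}{x+K^2}\Big)^6,\qquad p(x):=\frac{w(x)}{\sqrt x},\qquad h_k(x):=p(x)\,e^{-x}\frac{x^k}{k!}.$$
Extended by zero to $x\le0$, $h_k$ is of class $C^3$. Let $\Lambda:=\mathbb N+11/12$ and $\Lambda':=\mathbb N+5/12$. Let $\mu$ and $\mu'$ have laws proportional to $p$ on $\Lambda$ and on $\Lambda'$, with normalizing constants $W$ and $W'$. Comparison with integrals shows that $W$ and $W'$ are of order $K$, and that $\mathbb E[\mu+\mu']\le CK^2$. We have $\mathbb P(N=k)=W_k/W$, where $W_k:=\sum_{x\in\Lambda}h_k(x)$, and we define $W'_k$ likewise.

*Proof of (i).* The function $p$ is analytic on $\operatorname{Re}z>0$, where $|p(z)|\le K^{-6}|z|^{11/2}$. Let $j\ne0$ be an integer and $\omega:=1+2\pi ij$. Rotating the half-line of integration onto $\omega^{-1}\mathbb R_+$ gives
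$$\Big|\int_0^\infty h_k(x)e^{-2\pi ijx}dx\Big|\le K^{-6}\,\frac{\Gamma(k+13/2)}{k!}\,|\omega|^{-k-13/2}.$$
This is summable in $k\ge0$ and $j\ne0$. By the Poisson summation formula,
$$|W-W'|\le\sum_k|W_k-W_k'|\le CK^{-6}. \tag{4.1}$$
A maximal coupling of $N$ and $N'$ therefore satisfies (i).

Given $(N,N')$, we draw $\mu$ from its conditional law given $N$, and $\mu'$ from its conditional law given $N'$. We use a single uniform variable for both draws, in such a way that $\xi$ and $\zeta$ are nondecreasing functions of it.

*Estimates on $h_k$.* Let
$$\tau(x):=\frac{xp'(x)}{p(x)}=-\frac12+\frac{6K}{x+K}-\frac{6x}{x+K^2}.$$
There is an absolute constant $k_0$ such that, for $k\ge k_0$ and uniformly in $K$,
$$h_k(x)\ge c\,p(k)k^{-1/2}\quad\text{for }|x-k|\le\sqrt k, \tag{4.2}$$
$$\int\big(|h_k''(x)|+(1+|x-k|)\,|h_k'''(x)|\big)dx\le Cp(k)/k, \tag{4.3}$$
$$\int_0^\infty\frac{h_k}{p(k)}=1+O\Big(\frac1k\Big),\qquad\int_0^{k+y}\frac{h_k}{p(k)}=\frac12+\frac{y-\tau(k)-2/3}{\sqrt{2\pi k}}+O\Big(\frac1k\Big)\quad(|y|\le1). \tag{4.4}$$

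To check these, note that $|\tau|\le7$ and that $x\tau'$ and $x^2\tau''$ are bounded. With $r:=\max(x/k,k/x)$, it follows that
$$r^{-7}\le\frac{p(x)}{p(k)}\le r^7,\qquad\Big|\frac{p(x)}{p(k)}-\Big(\frac xk\Big)^{\tau(k)}\Big|\le Cr^7\log^2r.$$
Stirling's formula now gives (4.2). Under the density $e^{-x}x^k/k!$, the variables $r$ and $(x-k)/\sqrt k$ have bounded moments of any fixed order for large $k$. Also,
$$(\log h_k)'=\frac{k-x+\tau}x,\qquad(\log h_k)''=O(k/x^2),\qquad(\log h_k)'''=O(k/x^3).$$
This gives (4.3).

The same moment bounds show that $h_k/p(k)$ is within $O(1/k)$, in $\mathbb L^1$, of the Gamma density of shape $\nu:=k+1+\tau(k)$. That law gives $[0,\nu]$ the mass $1/2+1/(3\sqrt{2\pi\nu})+O(1/\nu)$ (see [16, §8.12]). At bounded distance from $\nu$, its density is $(2\pi k)^{-1/2}+O(1/k)$. This proves (4.4).

We shall also use two cases of the Euler–Maclaurin formula, for $\varphi$ of class $C^3$ on $[0,\infty[$, integrable together with its derivatives:
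$$\sum_{j\ge0}\varphi(j+\tfrac12)=\int_0^\infty\varphi+O\Big(\int_0^\infty|\varphi''|\Big), \tag{4.5}$$
$$\sum_{j\ge0}\big(\varphi(j+\tfrac12)-\varphi(j)\big)=\frac{\varphi'(0)}8+O\Big(\int_0^\infty|\varphi'''|\Big)\quad\text{if }\varphi(0)=0. \tag{4.6}$$

*Proof of (ii).* The number $k+a-x$ belongs to $\mathbb Z+1/2$ when $x\in\Lambda$, and to $\mathbb Z$ when $x\in\Lambda'$. Apply (4.6) to $\varphi(y)=y\,h_k(k+a-y)$. By (4.2) and (4.3), after enlarging $k_0$, we have for $k\ge k_0$
$$\Big(\sum_{x\in\Lambda}-\sum_{x\in\Lambda'}\Big)(k+a-x)_+h_k(x)=\frac{h_k(k+a)}8+O\Big(\frac{p(k)}k\Big)\ge c\,\frac{w(k)}k.$$
The terms with $k<k_0$ are $O(K^{-6})$. Since $w\ge2^{-12}$ on $[K,K^2]$, summing over $k$ gives
$$W\,\mathbb E[U(\mu)]-W'\,\mathbb E[U(\mu')]\ge c\log K.$$
Together with (4.1) and $\mathbb E[U(\mu')]\le CK$, this proves the first bound.

For the second, $b+x-k$ belongs to $\mathbb Z+1/2$ when $x\in\Lambda'$, and to $\mathbb Z$ when $x\in\Lambda$. The same argument applies to $\varphi(y)=y\,h_k(k-b+y)$.

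*Proof of (iii).* The event $\{N\ne N'\}\cup\{N<k_0\}$ has probability $O(K^{-7})$, and $\mathbb E[\xi^2+\zeta^2]\le CK^2$. By the Cauchy–Schwarz inequality, this event contributes $O(K^{-5/2})$.

Now condition on $N=N'=k\ge k_0$. Then $\xi+\zeta=1/2+\mu'-\mu$, so the integrand is at most $|\xi|\mathbf 1_{\xi\zeta<0}$. Both $\xi$ and $\zeta$ take values in $\mathbb Z+1/2$. By (4.3)–(4.5), the conditional probabilities of $\xi>0$ and of $\zeta>0$ are, up to $O(1/k)$,
$$\frac12+\frac{a-\tau(k)-2/3}{\sqrt{2\pi k}}\qquad\text{and}\qquad\frac12+\frac{b+\tau(k)+2/3}{\sqrt{2\pi k}}.$$
Since $a-b=1/3$, the absolute difference $\delta_k$ of these probabilities satisfies
$$\delta_k\le\frac{|2\tau(k)+1|}{\sqrt{2\pi k}}+\frac Ck\le\frac C{\sqrt k}\Big(\frac K{k+K}+\frac k{k+K^2}+\frac1{\sqrt k}\Big).$$
In terms of the common uniform variable, $\{\xi\zeta<0\}$ is an interval of length $\delta_k\le Ck^{-1/2}$. One of its endpoints is the point where $\xi$ changes sign. By (4.2), every value of $\xi$ of modulus at most $\sqrt k-1$ has conditional probability at least $ck^{-1/2}$. Hence $|\xi|\le C$ on this interval, provided $k_0$ is large enough.

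Finally $\mathbb P(N=k)\le Cp(k)/K$, so the total contribution is at most
$$\frac CK\sum_{k\ge1}\frac{w(k)}k\Big(\frac K{k+K}+\frac k{k+K^2}+\frac1{\sqrt k}\Big)\le\frac CK\sum_{k\ge1}\Big(\frac K{(k+K)^2}+\frac{K^2}{(k+K^2)^2}+k^{-3/2}\Big),$$
which is $O(1/K)$. $\square$

*Proof of Theorem 4.1.* Take $\kappa=1$ for (i), and $\kappa\in\,]0,1]$ small for (ii). In both cases we can ensure that $\lambda+2<2z_t\sqrt{1+\kappa^2}/(1+\kappa)$. Choose $d>0$ and $\eta>0$ such that
$$d\sqrt{1+\kappa^2}<z_t,\qquad 2d(1+\kappa^2)>(\lambda+2)(1+\kappa)+(10+4\lambda)\eta. \tag{4.7}$$

*Step 1: many small copies.* Put $\varepsilon:=K^{-4}$ and $J:=\lceil K^5/\sqrt{\log K}\rceil$. Take independent copies $(\mu_j,N_j,\mu_j',N_j')_{j\le J}$ of the variables of Proposition 4.3. From now on, $\mu$ and $\mu'$ denote the vectors $(\mu_j)$ and $(\mu'_j)$. Set
$$u:=\varepsilon J\,\mathbb E[U(\mu_1)],\qquad v:=\varepsilon J\,\mathbb E[D(\mu_1')].$$
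As $K\to\infty$, the quantities $JK^{-7}$, $\varepsilon^2JK^2$ and $\varepsilon J/K$ tend to zero, while $\varepsilon J(\log K)/K\to\infty$. The variables $\xi_j$ and $\zeta_j$, and the values of $U$ and $D$ at $\mu_j$ and $\mu_j'$, all have second moments $O(K^2)$. By Proposition 4.3 and the inequalities of Markov and Chebyshev, the following hold with probability tending to one:
$$\varepsilon^2\sum_j\mu_j\le\eta^2,\qquad\varepsilon\sum_jU(\mu_j)\le u+\eta,\qquad\varepsilon\sum_jD(\mu_j)\le v-2d, \tag{4.8}$$
$$\varepsilon^2\sum_j\mu_j'\le\eta^2,\qquad\varepsilon\sum_jU(\mu_j')\le u-2d,\qquad\varepsilon\sum_jD(\mu_j')\le v+\eta, \tag{4.9}$$
$$N_j=N_j'\ \text{ for all }j,\qquad\varepsilon\sum_j\big(\tfrac12+\mu_j'-\mu_j\big)_+\ge u+v-\eta. \tag{4.10}$$
Call this event $\Omega$. By (4.7), we can fix $K$ so large that
$$\mathbb P(\Omega)\,\mathbb P\big(\mathcal N>d\sqrt{1+\kappa^2}\big)>e^{-t}. \tag{4.11}$$

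*Step 2: the class and the laws.* We choose a large real $T$, then a large $n$, then a large prime $q$. Below, $o(1)$ denotes a deterministic quantity that these successive choices make arbitrarily small, uniformly over the functions and laws considered.

Let $\mathcal X$ be the disjoint union of $\{0,1,\dots,J\}$ and two copies $\mathcal X_+$, $\mathcal X_-$ of $\mathbb F_q^2$. A *curve* is the graph of a polynomial of degree less than $n$. A curve has $q$ points, and two distinct curves share fewer than $n$ points. The class $\mathcal F$ consists of the functions
$$f_{I,A,B}:=\varepsilon\mathbf 1_I+\alpha_I\mathbf 1_A-\beta_I\mathbf 1_B,\qquad\alpha_I:=\frac{T-u+a\varepsilon|I|}{T^2},\qquad\beta_I:=\kappa^2\,\frac{T-v+b\varepsilon|I|}{T^2}.$$
Here $I\subset\{1,\dots,J\}$, and $A\subset\mathcal X_+$ and $B\subset\mathcal X_-$ are curves. For large $T$, $\alpha_I$ and $\beta_I$ are positive.

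For $\mu$ satisfying (4.8), $\mu'$ satisfying (4.9), and curves $A$ and $B$, define two laws by the table below. Each mass is spread uniformly over the indicated set, and the remaining mass is put at $0$.

| Measure | At $j$ | In $\mathcal X_+$ | In $\mathcal X_-$ |
|---|---|---|---|
| $nP_{\mu,B}$ | $\mu_j$ | $T^2-dT$ on $\mathcal X_+$ | $T^2/\kappa^2+dT$ on $B$ |
| $nQ_{\mu',A}$ | $\mu_j'$ | $T^2+dT$ on $A$ | $T^2/\kappa^2-dT$ on $\mathcal X_-$ |

*Step 3: their parameters.* Computing second moments gives
$$\kappa^2-o(1)\le n\sigma^2\le\kappa^2+\eta^2+o(1)\ \text{ under }P_{\mu,B},\qquad 1-o(1)\le n\sigma^2\le1+\eta^2+o(1)\ \text{ under }Q_{\mu',A}. \tag{4.12}$$

Next we bound $E_n$ under $P=P_{\mu,B}$. Let $M_j$ and $M_\pm$ count the observations at $j$ and in $\mathcal X_\pm$. Every curve other than $B$ has $nP$-measure $o(1)$. So, for all curves $A'\subset\mathcal X_+$ and $B'\subset\mathcal X_-$,
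$$-o(1)\le n(P_n-P)(A')\le M_+,\qquad-|M_--\mathbb EM_-|-o(1)\le n(P_n-P)(B')\le M_-.$$
Put
$$\Delta:=\max_I\alpha_I\,|M_+-\mathbb EM_+|+\max_I\beta_I\,|M_--\mathbb EM_-|,$$
$$Y_1:=\varepsilon\sum_j(a+M_j-\mu_j)_+-u,\qquad Y_2:=\varepsilon\sum_j(b+\mu_j-M_j)_+-v.$$
We have
$$\alpha_I\,\mathbb EM_+=T-u+a\varepsilon|I|-d+o(1),\qquad \beta_I\,\mathbb EM_-=T-v+b\varepsilon|I|+d\kappa^2+o(1).$$
Bounding $n(P_n-P)f$ and its opposite separately, we get
$$n\max_f|P_nf-Pf|\le T+\max(Y_1-d,\;Y_2+d\kappa^2)+\Delta+o(1).$$
Here $\mathbb E[\Delta]\le1+\kappa+o(1)$. As $n\to\infty$, the $M_j$ converge, with their moments, to independent Poisson variables of means $\mu_j$. By (4.8), $\mathbb E[Y_1]\le\eta+o(1)$ and $\mathbb E[Y_2]\le-2d+o(1)$, and each $Y_i$ has standard deviation at most $\eta+o(1)$. Therefore
$$nE_n\le m_P:=T-d+1+\kappa+4\eta\quad\text{under }P_{\mu,B}. \tag{4.13}$$

Under $Q_{\mu',A}$, the roles of $\mathcal X_+$ and $\mathcal X_-$ are exchanged. With $\mu'$ in place of $\mu$, the maximum above becomes $\max(Y_1+d,\;Y_2-d\kappa^2)$. Then (4.9) gives
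$$nE_n\le m_Q:=T-d\kappa^2+1+\kappa+4\eta\quad\text{under }Q_{\mu',A}. \tag{4.14}$$

*Step 4: separation of the means.* On $\Omega$, take $I:=\{j:\tfrac12+\mu_j'-\mu_j>0\}$ and $f:=f_{I,A,B}$. Since $a+b=1/2$, (4.10) gives
$$n(Q_{\mu',A}f-P_{\mu,B}f)\ge2T+d(1+\kappa^2)-2\eta.$$
By (4.7), the right-hand side is larger than $R_P+R_Q$, where
$$R_P:=m_P+\lambda(\kappa+2\eta),\qquad R_Q:=m_Q+\lambda(1+2\eta).$$

*Step 5: coupling of the samples.* We draw the following three objects independently of each other and of the variables of Step 1.

1. Two pairs $(M_+,M_-)$ and $(M_+',M_-')$, maximally coupled. Each pair has independent Poisson coordinates, with the means in the first and second row of the table respectively. By the local limit theorem, the pairs coincide with probability $2\,\mathbb P(\mathcal N>d\sqrt{1+\kappa^2})+o(1)$.

2. A uniform curve $B\subset\mathcal X_-$, a list of $n$ independent uniform points on $B$, and a list of $n$ independent uniform points of $\mathcal X_-$. A uniform polynomial of degree less than $n$ takes independent uniform values at $n$ distinct abscissas. So the two lists can be coupled to agree with probability at least $1-n^2/q$.

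3. A uniform curve $A\subset\mathcal X_+$, with two lists coupled in the same way.

Form a sample $\mathbf X$ from $N_j$ copies of each $j$, the first $M_+$ uniform points of $\mathcal X_+$, and the first $M_-$ points on $B$. Complete it with zeros to length $n$, and order it at random. Form $\mathbf X'$ in the same way from the $N'_j$, the first $M_+'$ points on $A$, and the first $M_-'$ uniform points of $\mathcal X_-$, using the same random permutation. If there are more than $n$ points, define the sample arbitrarily.

Given $(\mu,B)$ with $\mu$ satisfying (4.8), the law of $\mathbf X$ is within $o(1)$ of $P_{\mu,B}^{\otimes n}$ in total variation. Indeed, the only difference is that the number of nonzero points is Poisson instead of binomial, with a mean bounded independently of $n$. The same holds for $\mathbf X'$ and $Q_{\mu',A}^{\otimes n}$. By (4.11),
$$\mathbb P\big(\Omega\cap\{\mathbf X=\mathbf X'\}\big)\ge2e^{-t}+c_0-o(1),$$
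where $c_0>0$ does not depend on $T$, $n$ or $q$.

*Step 6: conclusion.* Suppose that an estimator has uniform error at most $R_P/n$ under every $P_{\mu,B}$, and at most $R_Q/n$ under every $Q_{\mu',A}$, each time with probability at least $1-e^{-t}$. By Step 5, with positive probability, $\Omega$ occurs, $\mathbf X=\mathbf X'$, and both error bounds hold. This contradicts Step 4. So no such estimator exists.

For (i), we have $\kappa=1$ and $m_P=m_Q$. Multiply all the functions by $\sqrt n/(1+2\eta)$, and choose $T$ so that $m_P=(1+2\eta)m$. By (4.12)–(4.14), every law considered has $\sigma\le1$ and $E_n\le m/\sqrt n$. Both tolerances become $(m+\lambda)/\sqrt n$, which proves (i).

For (ii), (4.12)–(4.14) show that $E_n+\lambda\sigma/\sqrt n$ is at most $R_P/n$ under $P_{\mu,B}$, and at most $R_Q/n$ under $Q_{\mu',A}$. They also give $E_n\le C\sigma/\sqrt n$, with $C$ depending only on $T$, $\eta$ and $\kappa$. These parameters were chosen in terms of $t$ and $\lambda$, which proves (ii). $\square$
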